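# Three symmetric classes of unknown shape: the Hölder exponent 1/2 is critical for local identification of the centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations switch at random between $k$ classes, each symmetric about its own centre and otherwise unknown. We first treat three classes on the line, with incommensurable spacings and positive densities with monotone tails. If the densities are Hölder of order $s>1/2$, the centres are not even locally identifiable. We construct densities of order $1/2$, uniformly close to the normal one, whose centres are locally identifiable among all mixtures of three symmetric laws. Given independent observations and a small neighbourhood of the centres, an explicit estimate then has error $O_P(\sqrt{\ln N/N})$.

In $\mathbb R^d$ we take $k\ge d+2$, almost any centres, and positive densities with common normal tails. Smoothness above $d/(2(k-d-1))$ leaves a set of positive measure of indistinguishable centres. For $k=d+2$ this exponent is sharp for that conclusion. For every such $k$ there are continuous densities of this kind whose centres are locally identifiable.

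## 1. Introduction

Brodsky and Darkhovsky (2013, 2017) studied samples whose generating mechanism switches at random. Their homogeneity test uses the symmetry of the ordinary observations but not their shape, and they give exponential bounds for its errors under $\psi$-mixing. For two classes with a known common shape they also estimate the shift. The 2017 paper treats an arbitrary number of classes, with possibly different densities, and multivariate data. Classes are removed one at a time until the remainder passes the test. This raises a question: if each class is only known to be symmetric, when can the centres be estimated with exponentially small error probability?

Earlier identifiability results assume more than symmetry. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) identify mixtures of two, and generically three, translates of a single unknown symmetric law. Butucea and Vandekerkhove (2014) estimate that model using the fact that a symmetric law has a real Fourier transform. Bordes, Delmas and Vandekerkhove (2006) and Hohmann and Holzmann (2013) allow two different shapes, one of them known. Xiang, Yao and Yang (2019) survey the field.

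The goal of this paper is to show that, when all shapes are free, the answer depends on their smoothness, and that smoothness is harmful. For three classes on the line we give an example and a lower bound which meet at the exponent $1/2$.

Several tools are borrowed. The exponent comes from Bernstein's theorem on absolutely convergent Fourier series, and our example is modelled on the Hardy–Littlewood series which shows that theorem to be sharp (see Zygmund, 1959). The averaging over random translations in Lemma 2 follows ideas from circle squaring (Laczkovich, 1990; Marks and Unger, 2017).

The paper is organized as follows. Section 2 states the problem. Section 3 contains the univariate example (Theorem 1) and the matching lower bound (Theorem 2). Section 4 deals with multivariate models with many classes (Theorems 3 and 4). The theorems are proved in the Appendix.

## 2. Problem statement

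### 2.1. Symmetric classes

The observations $x_1,\dots,x_N\in\mathbb R^d$ have the marginal density
$$
f(x)=\sum_{j=1}^k\epsilon_jf_j(x-\mu_j).
$$
The weights $\epsilon_j$ are positive with sum one, the centres $\mu_j$ are distinct, and the $f_j$ are even densities.

For $m=(m_1,\dots,m_k)$, let $\mathcal M(m)$ be the set of probability laws $\nu_1+\dots+\nu_k$ in which each $\nu_j$ is a nonnegative measure invariant under $x\mapsto2m_j-x$. Put
$$
\mathcal C(f)=\{m:f\in\mathcal M(m)\}.
$$
The data cannot distinguish between points of $\mathcal C(f)$. The centres are *locally identifiable* if $\mu$ is an isolated point of this set. Thus our hypotheses concern the true classes, while the competing classes are arbitrary symmetric laws.

If $m^n\to m$ and $P_n\in\mathcal M(m^n)$ converge weakly to $P$, then $P\in\mathcal M(m)$. Indeed, the components of $P_n$ are tight, and their subsequential limits have the required symmetries. In particular, $\mathcal C(f)$ is closed.

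### 2.2. Estimation of the centres

We are given a compact set $\mathbb B$ containing $\mu$, and must estimate $\mu$. We write $|m-\mu|=\max_j|m_j-\mu_j|$ and $Q_\delta=\{m:|m-\mu|\le\delta\}$. The standard normal density is $\phi$, and $\hat g(t)=\int e^{it\cdot x}g(x)\,dx$.

## 3. Main results

### 3.1. Assumptions

Smoothness is measured in the Hölder–Zygmund spaces $C^s$. For non-integer $s$ these are the usual Hölder spaces, with uniform constants. Dependence is described as follows.

**A1.** The sequence $\{x_i\}$ is $\psi$-mixing.

We need only this consequence of A1 (Brodsky and Darkhovsky, 2000). For bounded measurable $g$ and $y>0$ there are $L_1,L_2>0$ such that, for all $N$,
$$
\mathbf P\Big\{\Big|\frac1N\sum_{i=1}^Ng(x_i)-\int gf\Big|>y\Big\}\le L_1e^{-L_2N}.\tag{1}
$$

**Proposition.**

1) Suppose A1 holds and $\mathcal C(f)\cap\mathbb B=\{\mu\}$. There is an estimate $\hat\mu_N$, depending only on $\mathbb B$ and the sample, such that for every $\delta>0$
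$$
\mathbf P\{|\hat\mu_N-\mu|>\delta\}\le L_1e^{-L_2N},\tag{2}
$$
with $L_1,L_2>0$ independent of $N$.

2) Suppose $\mathcal C(f)\cap\mathbb B$ has Lebesgue measure $v>0$. Then for every estimate, every $N$ and every $\delta>0$,
$$
\sup_{m\in\mathcal C(f)\cap\mathbb B}\mathbf P\{|\hat\mu_N-m|>\delta\}\ge1-(2\delta)^{kd}/v.\tag{3}
$$

**Proof.** 1) Metrize weak convergence by $w(P,P')=\sum_l2^{-l}|\int g_l\,d(P-P')|$, where $\{g_l\}$ is dense in the unit ball of $C_0(\mathbb R^d)$. Let $P_N$ be the empirical law, and let $\hat\mu_N$ minimize $w(P_N,\mathcal M(m))$ over $\mathbb B$ to within $1/N$. By Section 2.1, $w(f,\mathcal M(m))\ge c>0$ for all $m\in\mathbb B$ with $|m-\mu|\ge\delta$. An error larger than $\delta$ therefore forces $2w(P_N,f)\ge c-1/N$. Apply (1) to finitely many $g_l$.

2) Average over $m$ uniformly distributed on $\mathcal C(f)\cap\mathbb B$. The law of $\hat\mu_N$ does not depend on $m$. ∎

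### 3.2. Method

If $\nu_j$ is symmetric about $m_j$, then
$$
\int\sin t\cdot(x-m_1)\,d\nu_j=\sin t\cdot(m_j-m_1)\int\cos t\cdot(x-m_j)\,d\nu_j.
$$
Hence every $m\in\mathcal C(f)$ satisfies
$$
\Big|\int\sin t\cdot(x-m_1)f(x)\,dx\Big|\le\max_j|\sin t\cdot(m_j-m_1)|\quad\text{for all }t.\tag{4}
$$
For $d=1$, $k=3$, we measure the violation of (4) by the statistic
$$
\Psi_N(m)=\max_{0\le u\le\sqrt N}\Big(\Big|\frac1N\sum_{i=1}^N\sin u(x_i-m_1)\Big|-\max_j|\sin u(m_j-m_1)|\Big),
$$
and take $\mu_N^*\in\arg\min_{m\in\mathbb B}\Psi_N(m)$. The statistic uses neither the weights nor the shapes.

**Theorem 1.** Let $d=1$, $k=3$ and $\epsilon_0,h_0,\eta>0$. There are a number $q_0$ and positive even densities $f_1,f_2,f_3\in C^{1/2}$, equal to $\phi$ outside $[-2,2]$ and satisfying $\|f_j-\phi\|_\infty\le\eta$, with the following property.

Suppose that all $\epsilon_j\ge\epsilon_0$, that $\mu_1<\mu_2<\mu_3$ with $\mu_3-\mu_1\ge h_0$, and that $(\mu_2-\mu_1)/(\mu_3-\mu_1)$ is not a fraction with denominator at most $q_0$. Then for some $\delta_0>0$:

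1) $\mathcal C(f)\cap Q_{\delta_0}=\{\mu\}$. In particular, (2) holds under A1 if $\mathbb B\subset Q_{\delta_0}$.

2) If $\mathbb B\subset Q_{\delta_0}$ and the observations are independent, then
$$
\mathbf P\{|\mu_N^*-\mu|>\delta\}\le L_1N\exp(-L_2N\delta^2),
$$
where $L_1,L_2>0$ depend on neither $N$ nor $\delta$.

**Remark.** No such example exists for the weights. Cut the interval with centre $\mu_2$ and half-length $\mu_3-\mu_1$ at the point $\mu_1+\mu_3-\mu_2$. The two pieces have centres $\mu_1$ and $\mu_3$. If $f_2$ is positive and continuous, a small multiple of the indicator of this interval can thus be moved from the middle class to the outer ones.

### 3.3. Optimality of the exponent 1/2

Let $Q_\delta^+$ be the part of $Q_\delta$ in which the leftmost centre is moved to the left and the rightmost centre to the right.

**Theorem 2.** Let $d=1$, $k\ge3$, and suppose the centres do not all lie in one arithmetic progression. Let each $f_j$ be positive, nonincreasing on some half-line $[x_0,\infty)$, and in $C^s$ with $s>1/2$. Then the proportion of $Q_\delta^+$ occupied by $\mathcal C(f)$ tends to one as $\delta\to0$. Hence the lower bound (3) holds for every compact neighbourhood $\mathbb B$ of $\mu$.

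If all the $f_j$ are unimodal, any $s>0$ suffices.

For an irrational ratio of spacings, the example of Theorem 1 satisfies every hypothesis of Theorem 2 except that $s=1/2$. So neither exponent can be improved. The competing classes constructed in the proof have positive weights and continuous densities. We do not claim that they are as smooth as the true ones.

## 4. Multivariate models

Let $\mathcal F^s$ be the set of positive even densities in $C^s(\mathbb R^d)$ which equal $\phi$ outside some ball. Define $\mathcal F^0$ in the same way, with continuity in place of $C^s$. A linear change of variables replaces $\phi$ by any nondegenerate centred normal density.

### 4.1. The lower bound

**Theorem 3.** Let $d\ge1$ and $k\ge d+2$.

1) Suppose the differences $\mu_j-\mu_1$ generate a dense subgroup of $\mathbb R^d$, as they do for almost every $\mu$. Suppose all $f_j\in\mathcal F^s$, where
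$$
s>\frac d{2(k-d-1)}.
$$
Then the proportion of $Q_\delta$ occupied by $\mathcal C(f)$ tends to one as $\delta\to0$. Hence (3) holds for every compact neighbourhood $\mathbb B$ of $\mu$.

2) If $k=d+2$, there are $f_j\in\mathcal F^{d/2}$ such that $\mathcal C(f)$ has measure zero for all centres and weights.

### 4.2. An arbitrary number of classes

By Theorem 3, the smoothness compatible with identification tends to zero as $k$ grows. Continuity remains compatible with it for every $k$.

**Theorem 4.** Let $k\ge d+2$. Suppose the differences $\mu_j-\mu_1$, $j\ge2$, span $\mathbb R^d$ and are linearly independent over $\mathbb Q$, as they are for almost every $\mu$. For any weights and any $\eta>0$ there are $f_j\in\mathcal F^0$ with $\|f_j-\phi\|_\infty\le\eta$ for which the centres are locally identifiable. Hence (2) holds under A1 when $\mathbb B$ lies in a sufficiently small neighbourhood of $\mu$.

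## Conclusion

Consider three incommensurably spaced classes on the line, with positive densities and monotone tails. Local estimation of their centres from symmetry alone, with exponential error bounds, is possible for some densities in $C^{1/2}$ and impossible for all densities in $C^s$, $s>1/2$.

Two questions remain open. For $d\ge2$, the example in Theorem 3 makes $\mathcal C(f)$ a null set, but we have not shown that $\mu$ can be made isolated at smoothness $d/2$. For $k\ge d+3$, Theorems 3 and 4 only place the critical exponent between $0$ and $d/(2(k-d-1))$.

## Appendix. Proofs of theorems

We write $\|y\|$ for the distance from $y\in\mathbb R$ to $\mathbb Z$. Constants $c,C>0$ may change from line to line and are uniform in $m$ near $\mu$.

### Theorem 1. Proof.

We construct the perturbations in every dimension, since Theorem 3 also uses them. Fix an integer $\ell_0\ge0$ and a smooth $\zeta:\mathbb R\to[0,1]$, supported in $[1,2]$ and equal to one on $[5/4,7/4]$. For $j=1,2,3$ put
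$$
I_j=\{2^\ell:\ell\ge\ell_0,\ \ell\equiv2j\text{ or }2j+1\pmod 6\},
$$
$$
\rho_j(x)=\zeta(|x|)\Big(\sum_{K\in I_j}K^{-d/2}\cos\big(K|x|^2/2-\pi d/4\big)-c_j\Big),
$$
where $c_j$ makes $\int\rho_j=0$. The derivatives of order $l$ of the $K$-th term are $O(K^{l-d/2})$. Hence $\rho_j\in C^{d/2}$ and $\|\rho_j\|_\infty\le C2^{-\ell_0d/2}$.

**Lemma 1.** For every $\kappa>0$ there is $t_0$ with the following property. For every $t\ne0$ and every $j$, some positive integer multiple $u=nt$ satisfies $|u|\le448\max(|t|,t_0)$ and
$$
|\hat\rho_j(u)|\ge|u|^{-d},\qquad|\hat\rho_i(u)|\le\kappa|u|^{-d}\ \ (i\ne j),\qquad\hat\phi(u)\le\kappa|u|^{-d}.
$$

**Proof.** Completing the square and applying stationary phase gives, uniformly in $u$,
$$
\int\zeta(|x|)e^{iK|x|^2/2-iu\cdot x}dx=(2\pi/K)^{d/2}e^{i\pi d/4-i|u|^2/(2K)}\big(\zeta(|u|/K)+O(1/K)\big).
$$
If $|u|/K\notin[1/2,4]$, the gradient of the phase is at least $c(K+|u|)$ on the support. Integration by parts then bounds the integral by $C(K+|u|)^{-d-1}$. By evenness the integral is a cosine transform, so we may take real parts and sum:
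$$
\hat\rho_j(u)=(2\pi)^{d/2}\sum_{K\in I_j}K^{-d}\zeta(|u|/K)\cos\frac{|u|^2}{2K}+O(|u|^{-d-1}).
$$

Let $t_0\ge2^{\ell_0}$ and $\bar t=\max(|t|,t_0)$. Choose $K=2^\ell\in[2\bar t,128\bar t)$ with $\ell\equiv2j\pmod6$. Since $K/2\ge|t|$, some multiple $u'$ of $t$ has length in $[5K/4,7K/4]$.

At $u'$ only the term $K$ is present, and at $2u'$ only the term $2K$. Both belong to $I_j$, and their cosines have the form $\cos\vartheta$ and $\cos2\vartheta$. One of these has modulus at least $1/2$. Take the corresponding point as $u$. Since $(2\pi)^{d/2}/2>1$ and $|u|\ge t_0$, the assertions hold for large $t_0$. ∎

Now let $d=1$ and $C_0=448^2\pi^2$. Choose $H\ge1$ with $H\epsilon_0/4\ge1+4C_0/h_0$. Then choose $\ell_0$ so large that the densities $f_j=\phi+H\rho_j$ are positive and within $\eta$ of $\phi$. Take $t_0$ from Lemma 1 with $\kappa=\epsilon_0/8$, and put $q_0=t_0h_0/2$.

We claim that whenever $\delta=|m-\mu|>0$ is small enough, some $u\in(0,1/\delta]$ satisfies
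$$
\Big|\int\sin u(x-m_1)f(x)\,dx\Big|-\max_i|\sin u(m_i-m_1)|\ge\delta.\tag{5}
$$

Put $h=m_3-m_1\ge h_0/2$, $\beta=(m_2-m_1)/h$ and $M=h/(448\pi\delta)$. By Dirichlet's theorem there is an integer $1\le q\le M$ with $\|q\beta\|\le1/M$. The hypothesis on the ratio of spacings forces $q>q_0$ for small $\delta$.

Choose $j$ with $|m_j-\mu_j|=\delta$, and apply Lemma 1 to $t=\pi q/h\le1/(448\delta)$. For $\delta\le1/(448t_0)$ we obtain $u=nt\le1/\delta$ with $n\le448\max(1,t_0/t)$. Each $u(m_i-m_1)$ is within $\gamma=\pi n/M$ of $\pi\mathbb Z$, and
$$
\gamma\le C_0\delta\max(1/h,t_0/q)\le2C_0\delta/h_0.
$$

The integral in (5) equals $\sum_i\epsilon_i\hat f_i(u)\sin u(\mu_i-m_1)$. It therefore differs by at most $\gamma$ from a sum of the form
$$
\sum_i\pm\,\epsilon_i\big(\hat\phi(u)+H\hat\rho_i(u)\big)\sin u(\mu_i-m_i).
$$
Here all the sines have modulus at most $u\delta$, and the $j$-th has modulus at least $u\delta/2$. So the sum has modulus at least $H\epsilon_0\delta/2-2H\kappa\delta=H\epsilon_0\delta/4$. The left side of (5) is thus at least $H\epsilon_0\delta/4-2\gamma\ge\delta$.

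This proves (5) for all $\delta\le\delta_0$, with some $\delta_0\le1$. Part 1 follows from (4).

For part 2, put
$$
\Delta_N=\max_{0\le u\le\sqrt N}\Big|\frac1N\sum_{l=1}^Ne^{iux_l}-\hat f(u)\Big|.
$$
By (4), $\Psi_N(\mu)\le\Delta_N$. By (5), $\Psi_N(m)\ge|m-\mu|-\Delta_N$ if $N^{-1/2}\le|m-\mu|\le\delta_0$. So for $N^{-1/2}\le\delta\le\delta_0$, an error larger than $\delta$ implies $\Delta_N>\delta/2$.

Outside an event of probability $e^{-cN}$ we have $N^{-1}\sum|x_l|\le C$, and then the function maximized in $\Delta_N$ has a bounded Lipschitz constant. Apply Hoeffding's inequality on a grid of mesh $c\delta$, which has at most $CN$ points. This gives the bound. For other $\delta$ it is trivial once $L_1\ge e^{L_2}$. ∎

### Theorem 2. Proof.

We begin with notation and a lemma valid in every dimension. Number the centres so that $\mu_1,\dots,\mu_{d+1}$ are affinely independent. For $m$ near $\mu$, put $\lambda_j=2(m_j-m_1)$. Let $\Lambda$ be the lattice with basis $\lambda_2,\dots,\lambda_{d+1}$, and let
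$$
\Pi g(x)=\sum_{\lambda\in\Lambda}g(x+\lambda).
$$
Let $\omega$ be the product of the functions $(1-|y_i|)_+$, where $y_i$ are the coordinates in this basis. It is even and compactly supported, and $\Pi\omega=1$. For any function $u$,
$$
u(x)-u(x+\lambda_j)=[u(x)+u(2m_j-x)]-[u(2m_j-x)+u(x+\lambda_j)].\tag{6}
$$
The first bracket is symmetric about $m_j$ and the second about $m_1$.

We identify $\Lambda$-periodic functions with functions on $\mathbb R^d/\mathbb Z^d$, with Fourier coefficients $\hat Z(n)$. For $Z$ of mean zero, $Z=\sum_KZ_K$, $K=1,2,4,\dots$, denotes a smooth Littlewood–Paley decomposition, where $Z_K$ has spectrum in $K/2\le|n|\le2K$. Put $\theta(y)=\min(1,y\delta)$. Probabilities and expectations now refer to $m$ uniformly distributed on $Q_\delta$, or on $Q_\delta^+$ with $\mu_1,\mu_2$ the extreme centres.

**Lemma 2.** Suppose the $\mu_j-\mu_1$ generate a dense subgroup. Let $1\le r\le k-d-1$ be an integer and $s>d/(2r)$. For each $\delta$ and $m$, let $Z$ be a real continuous periodic function of mean zero such that:

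(a) $|\hat Z(n)|\le A_n\theta(|n|)$, where $A_n$ does not depend on $m_{d+2},\dots,m_k$, and $\sum_{K/2\le|n|\le2K}A_n\le CK^{d/2-s}$;

(b) if $r>1$, then $\|Z_K\|_\infty\le CK^{-s}\theta(K)$.

Then for every $\eta>0$, with probability tending to one as $\delta\to0$,
$$
Z=\sum_{j\ge d+2}\big(U_j-U_j(\cdot+\lambda_j)\big)\tag{7}
$$
for some real continuous periodic $U_j$ with $\|U_j\|_\infty\le\eta$.

**Proof.** Condition on $m_1,\dots,m_{d+1}$. Let $\beta_j$, $j\ge d+2$, be the coordinate vector of $\lambda_j$. These vectors are independent, and each has density at most $C\delta^{-d}$, supported in a cube of side $C\delta$. Integrating first in a coordinate for which $|n_i|$ is largest gives
$$
\Pr\{\|n\cdot\beta_j\|\le y\}\le Cy/\theta(|n|),\qquad n\ne0.\tag{8}
$$

Define the *cost* of a function as the infimum of $\sum_j\|U_j\|_\infty$ over its representations (7). We allow complex $U_j$ and take real parts at the end. Cost is countably subadditive. The function $e^{2\pi in\cdot x}$ has cost at most $1/\|n\cdot\beta_j\|$ for each $j$.

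Fix $K_0$. By the density hypothesis, for each $n\ne0$ some $n\cdot\beta_j$ has a non-integer limit as $\delta\to0$. So by (a), the total cost of the blocks $Z_K$ with $K\le K_0$ tends to zero.

For $K>K_0$, put $R=\lceil K^{d/(2r)}/\theta(K)\rceil$. Let $S_j$ be the average of the translations by $0,\beta_j,\dots,(R-1)\beta_j$. Let $S=\prod_{j\in J}S_j^2$, where $J$ consists of $r-1$ indices larger than $d+2$. By telescoping, $Z_K-SZ_K$ has cost at most
$$
2(r-1)R\|Z_K\|_\infty\le CK^{d/(2r)-s}.
$$
The cost of $SZ_K$ is at most
$$
C\sum_{K/2\le|n|\le2K}A_nY_n\prod_{j\in J}\min\big(1,(R\|n\cdot\beta_j\|)^{-2}\big),\qquad Y_n=\frac{\theta(|n|)}{\|n\cdot\beta_{d+2}\|}.\tag{9}
$$

By (8), $\Pr\{Y_n>y\}\le C/y$. Outside an event of probability $C/K_0$ we may therefore replace every $Y_n$, $|n|\ge K_0/2$, by $\min(Y_n,|n|^{d+1})$. This has expectation at most $C\ln(2K)$. Again by (8), each factor of the product has expectation at most $C/(R\theta(K))\le CK^{-d/(2r)}$.

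By independence and (a), the truncated sum (9) has expectation at most $CK^{d/(2r)-s}\ln(2K)$. These bounds are summable over dyadic $K$. Apply Markov's inequality, taking first $K_0$ large and then $\delta$ small. ∎

Now let $d=1$; we may assume $s<1$. Let $\mu_1$ be the smallest centre and $\mu_2$ the largest. Write $a=m_1$, $b=m_2$, $\lambda=2(b-a)$ and $g_j=\epsilon_jf_j$. For $m\in Q_\delta^+$, all the $\mu_j$ lie in $[a,b]$.

For small $\tau>0$, split $g_j=c_j+h_j$, where $h_j=\min(g_j,\tau)$. Both parts are even and belong to $C^s$. The function $c_j$ has compact support, and $h_j$ is nonincreasing on $[0,\infty)$. Also
$$
\|\Pi h_j\|_\infty\le2\tau+\lambda^{-1}\int h_j\to0\quad\text{as }\tau\to0.\tag{10}
$$

*Step 1: Fourier coefficients.* Consider the series for $\Pi h_j(x+y)-\Pi h_j(x)$, with $0\le x\le\lambda$ and small $y>0$. The terms with $|n|\le M$ contribute at most $CMy^s$. The others contribute at most $C/M$, by monotonicity and the bound $h_j(x)\le1/|x|$. So the difference is at most $Cy^{s/2}$. Its $L^1$ norm over a period is at most $2h_j(0)y$, and hence its $L^2$ norm is at most $Cy^{1/2+s/4}$.

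Since $\Pi c_j\in C^s$, we obtain
$$
\|\Pi g_j(\cdot+y)-\Pi g_j\|_2\le Cy^\sigma\quad\text{for some }\sigma>1/2.
$$
In the unimodal case the argument for $h_j$ applies to $g_j$ itself, with any $s>0$. Parseval's identity with $y=\lambda/(4K)$ and the Cauchy–Schwarz inequality give
$$
\sum_{K/2\le|n|\le2K}|\widehat{\Pi g_j}(n)|\le CK^{1/2-\sigma}.
$$
Thus Lemma 2, with $r=1$ and exponent $\sigma$, applies to
$$
Z=\sum_j\big(\Pi g_j(\cdot-\mu_j)-\Pi g_j(\cdot-m_j)\big).
$$

For $j\ge3$, put $w_j=\omega U_j+(\omega U_j)(2m_j-\cdot)$. These functions are supported in a fixed interval. With probability tending to one they are as small as we wish. By (6), $Z-\sum_{j\ge3}\Pi w_j$ is symmetric about $a$.

*Step 2: the inner classes.* For $j\ge3$, define
$$
\tilde g_j=(c_j+\omega\,\Pi h_j)(\cdot-m_j)+w_j.
$$
This function is symmetric about $m_j$. For small $\tau$, $c_j(\cdot-m_j)$ is bounded away from zero on the support of $w_j$. So $\tilde g_j\ge0$ when $w_j$ is small.

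Let $F=f-\sum_{j\ge3}\tilde g_j$. Then
$$
\Pi F=\Pi g_1(\cdot-a)+\Pi g_2(\cdot-b)+Z-\sum_{j\ge3}\Pi w_j.
$$
This is symmetric about $a$, since $b-a$ is half a period.

*Step 3: the outer classes.* Put
$$
VF(x)=\sum_{n\ge0}[F(x+n\lambda)-F(2a-x-n\lambda)],
$$
$$
V'F(x)=\sum_{n\ge0}[F(x-n\lambda)-F(2b-x+n\lambda)].
$$
The series converge locally uniformly, because the $g_j$ have monotone integrable tails. Reindexing shows that each of
$$
VF(x)+V'F(x)-F(x),\qquad VF(x)-VF(2b-x),\qquad V'F(x)-V'F(2a-x)
$$
equals $\Pi F(x)-\Pi F(2a-x)=0$. So $F$ is the sum of $\tilde g_1=V'F$ and $\tilde g_2=VF$, which are symmetric about $a$ and $b$ respectively.

It remains to show that $VF\ge0$ on $[b,\infty)$. The argument for $V'F$ on $(-\infty,a]$ is its mirror image. Write
$$
F=g_1(\cdot-\mu_1)+g_2(\cdot-\mu_2)+\sum_{j\ge3}h_j(\cdot-\mu_j)+B_1+B_2,
$$
$$
B_1=-\sum_{j\ge3}(\omega\,\Pi h_j)(\cdot-m_j),\qquad B_2=\sum_{j\ge3}\big(c_j(\cdot-\mu_j)-c_j(\cdot-m_j)-w_j\big).
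$$
For even $g$ and $z\in[a,b]$,
$$
V[g(\cdot-z)](x)=\sum_{n\ge0}\big[g(x-z+n\lambda)-g(x-z+n\lambda+2(z-a))\big].
$$
Hence the contributions of the $h_j$ are nonnegative on $[b,\infty)$. Those of $g_1$ and $g_2$ are nonnegative on $[\mu_2+x_0,\infty)$. As $\delta\to0$, the latter two tend locally uniformly to $0$ and $g_2(\cdot-\mu_2)$ respectively.

The function $VB_1$ vanishes beyond some $X\ge\mu_2+x_0$ which does not depend on $\tau$. By (10), we can fix $\tau$ so that $|VB_1|\le\frac12g_2(\cdot-\mu_2)$ on $[b,X]$. Then $VB_2$ vanishes beyond some $X'\ge X$, and its supremum on $[b,X']$ tends to zero in probability.

On $[b,X']$ we thus have $VF\ge\frac12g_2(\cdot-\mu_2)-o(1)>0$, with probability tending to one. Beyond $X'$ every contribution is nonnegative. Therefore $m\in\mathcal C(f)$ with probability tending to one. ∎

### Theorem 3. Proof.

**Part 1.** We keep the notation introduced before Lemma 2. We may assume that $s\le d/2+1$ and that the origin is interior to the convex hull of the centres. Then $M(x)=\max_jx\cdot\mu_j\ge b|x|$ for some $b>0$. Put
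$$
g_j=\epsilon_j\phi(\cdot-\mu_j),\qquad g=\sum_jg_j,\qquad h_j=\epsilon_j(f_j-\phi).
$$
Up to bounded factors, $g_j$ is $\phi(x)e^{x\cdot\mu_j}$ and $g$ is $\phi(x)e^{M(x)}$.

*Step 1: moving the normal parts.* For $m\in Q_\delta$, $\delta\le1$, let
$$
G_j(x)=\epsilon_j\phi(x-m_j)e^{-\delta(1+|x-m_j|^2)},\qquad E=\sum_j(g_j-G_j).
$$
The function $\ln(g_j/G_j)$ is a nonnegative quadratic polynomial with coefficients $O(\delta)$. Hence $G_j\le g_j$. Also $E$ and its derivatives of order at most $d+1$ are bounded by $C\delta\bar g$, where $\bar g=(1+|x|)^{d+3}g$.

*Step 2: reduction to a compact set.* Put
$$
D_j=\{x:|x|\ge R_0,\ x\cdot\mu_j\ge M(x)-b|x|/4\}.
$$
If $y=2m_j-x\in D_j$, then $y\cdot\mu_j\ge0$, and so $x\cdot\mu_j\le C$. For $\delta\le b/8$ this gives
$$
g(y)\le Ce^{b|x|/4}g_j(y)\le Ce^{(b/4+2\delta)|x|}g_j(x)\le Ce^{-b|x|/2}g(x),
$$
with $C$ independent of $R_0$. We can therefore fix $R_0$ so large that
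$$
\sum_j(\mathbf 1_{D_j}\bar g)(2m_j-x)\le\tfrac12e^{-b|x|/4}g(x).\tag{11}
$$

Take a smooth partition of unity $\chi_0,\dots,\chi_k$ with bounded derivatives, where $\chi_0$ has compact support and $\chi_j$ is supported in $D_j$ for $j\ge1$. It is obtained from a radial cutoff and a partition of unity on the sphere. Define
$$
Tu(x)=\sum_{j\ge1}(\chi_ju)(2m_j-x).
$$
By (11) and Leibniz's rule, for $n\ge1$ and $|\nu|\le d+1$,
$$
|\partial^\nu T^nE|\le C\delta(n+1)^{d+1}2^{-n}e^{-b|x|/4}g.
$$
So $q=\sum_{n\ge0}(-T)^nE$ solves $q+Tq=E$. That is,
$$
E=\chi_0q+\sum_{j\ge1}B_j,\qquad B_j=\chi_jq+(\chi_jq)(2m_j-\cdot).
$$
The function $\chi_0q$ and its derivatives of order at most $d+1$ are $O(\delta)$.

On $D_j$ we have $e^{-b|x|/4}g\le Cg_j$, and therefore, for small $\delta$,
$$
q\ge E-C\delta g_j\ge(1-C\delta)g_j-G_j\ge-C\delta G_j.
$$
As $G_j$ is symmetric about $m_j$, it follows that $B_j\ge-C\delta G_j$ everywhere. We have obtained
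$$
f=\sum_j\big[G_j+B_j+h_j(\cdot-m_j)\big]+z,\qquad z=\chi_0q+\sum_j\big(h_j(\cdot-\mu_j)-h_j(\cdot-m_j)\big).\tag{12}
$$
The $j$-th bracket is symmetric about $m_j$. For small $\delta$ it is positive, and bounded away from zero on any fixed ball. The remainder $z$ is supported in a fixed ball and tends to zero uniformly.

*Step 3: absorbing the remainder.* Subtract from $z$ the multiple of $\omega(\cdot-m_1)$, of size $O(\delta)$, which makes its integral zero. Call the result $z'$.

The function $Z=\Pi z'$ satisfies Lemma 2 with $r=k-d-1$ and
$$
A_n=C\Big(|n|^{-d-1}+\sum_j|\widehat{\Pi h_j}(n)|\Big).
$$
Indeed, the blocks of $\Pi h_j\in C^s$ have supremum norm $O(K^{-s})$, and those of $\Pi(\chi_0q)$ have norm $O(\delta K^{-d-1})$. Parseval's identity and the Cauchy–Schwarz inequality give (a). Bernstein's inequality for the derivatives of trigonometric polynomials gives (b).

Take $U_j$ from (7), and put $u_j=\omega U_j$ for $j\ge d+2$. The function
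$$
y=z'-\sum_{j\ge d+2}\big(u_j-u_j(\cdot+\lambda_j)\big)
$$
satisfies $\Pi y=0$. Setting $y_\lambda=\omega(\cdot-\lambda)y$, we get
$$
y=y-\omega\,\Pi y=\sum_{\lambda\in\Lambda}\big(y_\lambda-y_\lambda(\cdot+\lambda)\big).
$$
Only $\lambda$ in a fixed ball contribute. Telescope each term along a lattice path. This gives
$$
z'=\sum_{j\ge2}\big(u_j-u_j(\cdot+\lambda_j)\big),
$$
where all the $u_j$ are supported in a fixed ball and, with probability tending to one, are as small as we wish.

By (6), $z$ is then a sum of small functions symmetric about the $m_j$ and supported in a fixed ball. Adding them to the brackets in (12) preserves positivity. So $m\in\mathcal C(f)$ with probability tending to one.

**Part 2.** Take $f_1=\phi+\rho_1$, with $\ell_0$ large enough for positivity, and $f_j=\phi$ for $j>1$.

Fix the differences $m_j-m_1$. For almost every choice, $\lambda_2,\dots,\lambda_{d+1}$ form a basis. By the Khintchine–Groshev theorem, the coordinate vector $\beta$ of $\lambda_{d+2}$ almost always satisfies
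$$
\liminf_{|n|\to\infty}|n|^d\|n\cdot\beta\|=0.
$$
Define $t_n$ by $t_n\cdot\lambda_{j+1}=2\pi n_j$, $1\le j\le d$. Apply Lemma 1, with $j=1$ and $\kappa=\epsilon_1/2$, to the $t_n$ along a sequence realizing this lower limit. We obtain vectors $u_l$, independent of $m_1$, with $|u_l|\to\infty$ and
$$
|\hat f(u_l)|\ge\tfrac12\epsilon_1|u_l|^{-d},\qquad\max_j|\sin u_l\cdot(m_j-m_1)|=o(|u_l|^{-d}).
$$

By (4), $m\in\mathcal C(f)$ implies $\sin(\arg\hat f(u_l)-u_l\cdot m_1)\to0$. Let $W$ be a set of such $m_1$ with finite measure $|W|$. The integral of the squared sine over $W$ tends to $0$ by dominated convergence, and to $|W|/2$ by the Riemann–Lebesgue lemma. So $|W|=0$. Fubini's theorem completes the proof. ∎

### Theorem 4. Proof.

We need functions which contain a translate of every finite pattern of a given size.

**Lemma 3.** Given $n,A,\Delta,\tau>0$, there are continuous even functions $\sigma_1,\dots,\sigma_k:\mathbb R^d\to[0,1]$ with the following property. Let $P_j^0,P_j^1$ be subsets of the ball $|x|\le A$, of total cardinality at most $n$, with $\operatorname{dist}(P_j^0,P_j^1)\ge\Delta$ for each $j$. Then there is $x$, $|x|\le\tau$, such that $\sigma_j=i$ on $x+P_j^i$ for all $j$ and $i=0,1$.

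**Proof.** For each $j$, assign independent fair bits to the pairs $\{y,-y\}$ in the grid $K^{-1}\mathbb Z^d$, and interpolate multilinearly.

Replace every point of a pattern by the vertices of a grid cell containing it. For large $K$ the two sets belonging to each $j$ remain disjoint. There are at most $K^C$ such grid patterns. Fix one, and let $P$ be the union of its sets, so $|P|\le2^dn$.

We can choose greedily at least $cK$ grid points $x$, $|x|\le\tau$, such that all the sets $\pm(x+P)$ are pairwise disjoint. Indeed, at most $|P|^2$ points are excluded initially, and each choice excludes at most $2|P|^2$ more. These translates realize the pattern independently, each with probability at least $2^{-2^dn}$. So the probability that some pattern is missed is at most $K^Ce^{-cK}$, which is less than one for large $K$. ∎

We use the notation introduced before Lemma 2, with $m$ in a small fixed compact neighbourhood of $\mu$. Put $r=k-d-1$ and $\epsilon_0=\min_j\epsilon_j$. For an integer $R$ define
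$$
D_Rg(x)=R^{-r}\sum_v\big[g(x+\gamma_v)-g(2m_1-x-\gamma_v)\big],\qquad\gamma_v=\sum_{j\ge2}v_j\lambda_j.
$$
Here $v_2,\dots,v_{d+1}$ run over $\mathbb Z$, and the other $v_j$ over $\{1,\dots,R\}$. Clearly $|D_Rg|\le2\sup\Pi|g|$.

*Step 1: a necessary condition.* Suppose the $f_j\le2\phi$ are continuous and $m\in\mathcal C(f)$. The competing components have densities $0\le\tilde g_j\le f$, and almost everywhere
$$
f(x)-f(2m_1-x)=\sum_{j\ge2}\big[\tilde g_j(x)-\tilde g_j(x+\lambda_j)\big].
$$
On summing over $v$, the terms with $j\le d+1$ cancel and the others telescope. By continuity,
$$
\|D_Rf\|_\infty\le r\sup\Pi f/R\le C_1/R,\tag{13}
$$
where $C_1$ does not depend on the $f_j$.

*Step 2: the construction.* Fix a continuous even compactly supported $\xi:\mathbb R^d\to[0,1]$ such that $1\le\Pi\xi\le C_2$ for all $m$ under consideration. We take
$$
f_j=\phi+\sum_{\ell\ge1}a^\ell\,\xi\,(\sigma_{j\ell}-c_{j\ell}).
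$$
The $\sigma_{j\ell}$ will come from Lemma 3, and the constants $c_{j\ell}\in[0,1]$ give each term integral zero. Choose $a\in(0,1)$ so small that $|f_j-\phi|\le\min(\eta,\phi/2)$ and $4C_2a/(1-a)\le\epsilon_0/4$. Choose integers $R_\ell>4C_1/(\epsilon_0a^\ell)$.

If $|x|\le1$ and $g$ is supported in $\bigcup_j(\mu_j+\operatorname{supp}\xi)$, only a finite set $V_\ell$ of vectors $v$, independent of $m$, contributes to $D_{R_\ell}g(x)$. By rational independence we can choose $\delta_\ell\downarrow0$ with the following property. For $m\in Q_{\delta_\ell}$, $v,v'\in V_\ell$ and $1\le j\le k$, the vector $\gamma_v-\gamma_{v'}-\lambda_j$ either vanishes or has length at least $4\delta_\ell$. Here $\lambda_1=0$.

Put
$$
P_j=\{\gamma_v-\mu_j:v\in V_\ell\},\qquad P_j'=\{\gamma_v+\mu_j-2m_1:v\in V_\ell\}.
$$
The differences between points of these two sets have the form
$$
(\gamma_v-\gamma_{v'}-\lambda_j)+2(m_j-\mu_j).
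$$
Hence $\operatorname{dist}(P_j,P_j')\ge2\delta_{\ell+1}$ whenever $m\in Q_{\delta_\ell}$ and $|m_j-\mu_j|\ge\delta_{\ell+1}$.

Now define the $\sigma_{j\ell}$ by induction on $\ell$. Let $f^{(\ell)}$ be the mixture formed from $\phi$ and the stages before $\ell$. Choose $\tau\le1$ so that $D_{R_\ell}f^{(\ell)}$ and all the $D_{R_\ell}[\xi(\cdot-\mu_j)]$ oscillate by at most $\epsilon_0a^\ell/8$ on $|x|\le\tau$, uniformly in $m$. Apply Lemma 3 with this $\tau$, with $\Delta=2\delta_{\ell+1}$, and with $n,A$ large enough for all the sets $P_j,P_j'$.

*Step 3: exclusion of competitors.* Let $0<|m-\mu|\le\delta_1$. Choose $\ell$ and $j$ with
$$
\delta_{\ell+1}\le|m_j-\mu_j|=|m-\mu|\le\delta_\ell.
$$
Lemma 3 provides two points $x,x'$ of length at most $\tau$. At $x'$, each $\sigma_{i\ell}$ vanishes on $x'+(P_i\cup P_i')$. At $x$ the same holds, except that $\sigma_{j\ell}=1$ on $x+P_j$.

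Consider $D_{R_\ell}f(x)-D_{R_\ell}f(x')$. Since the $\sigma_{i\ell}$ are even, the terms $a^\ell\xi\sigma_{i\ell}$ contribute exactly
$$
a^\ell\epsilon_jR_\ell^{-r}\sum_v\xi(x+\gamma_v-\mu_j)\ge\epsilon_0a^\ell.
$$
The function $f^{(\ell)}$ and the terms $a^\ell c_{i\ell}\xi$ together contribute at most $\epsilon_0a^\ell/4$ in modulus. The later stages contribute at most $4C_2a^{\ell+1}/(1-a)\le\epsilon_0a^\ell/4$.

The difference is therefore at least $\epsilon_0a^\ell/2>2C_1/R_\ell$. By (13), $m\notin\mathcal C(f)$. Thus $\mathcal C(f)\cap Q_{\delta_1}=\{\mu\}$. ∎
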